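# Preserving the Smoothness of Graph Signals under Partial Observation: $O(K/\varepsilon^2)$ Nodes Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph learning method that ignores hidden nodes measures smoothness on the subgraph induced by the observed nodes. We ask how small this subgraph can be if it must report the correct Dirichlet energy, up to a factor $1\pm\varepsilon$, for every $K$-bandlimited signal. We prove that on every graph, $O(K/\varepsilon^2)$ nodes with one weight per node suffice, and that a deterministic greedy algorithm finds them. The bound does not involve the size, degrees, coherence or condition number of the graph. For equal weights, we prove a Kadison–Singer theorem for induced subgraphs, with one sampling threshold for nodes, one for edges, and no logarithmic factor. A family of regular graphs shows that all these bounds are optimal up to constants.

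## 1. Introduction

Smoothness-based methods such as GL-SigRep score a candidate graph by the Dirichlet energy of the data [2, 3]. When some nodes are hidden, one can model their influence [4], or evaluate the energy on the observed nodes alone. Nguyen and Wai [1] analyze the second approach through a restricted isometry property (RIP) for the energy of low-pass signals. Their RIP is an upper bound only, and it loses the condition number of the Laplacian. It therefore allows the observed nodes to miss the energy entirely, for instance by spanning no edge.

This suggests a question: *does every graph have a small set of nodes whose induced subgraph preserves the energy of all low-pass signals, from above and from below?*

The closest results concern sums that are linear in the selection variables. Node sampling preserves the norm of bandlimited signals [5]. Barrier and discrepancy methods reduce a sum of $K\times K$ positive semidefinite (PSD) matrices to $O(K/\varepsilon^2)$ terms [6–9]. Equal weights are treated by the solution of the Kadison–Singer problem [10–12], which now has polynomial-time versions [13]. Here, selecting nodes forces in *every* edge between them, so the energy is quadratic in the selection. On a bipartite graph one can apply [7] to each side in turn, but general graphs have no such splitting. Other subspace-preserving reductions contract edges or merge nodes [14, 15], and so do not produce induced subgraphs. Spielman's theorem on light vertex sets [16] does concern induced subgraphs, but gives only an upper bound. Our contributions are as follows.

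- We show that every graph has a node-weighted induced subgraph on $O(K/\varepsilon^2)$ nodes with a two-sided RIP. This extends linear-size sparsification from sums to quadratic polynomials. It also covers non-ideal filters and graph learning over a dictionary.
- We give two conditions on the sampling rate under which an *unweighted* induced subgraph has the RIP.
- We prove matching lower bounds. On the same examples, uniform random sampling needs $\Omega(\sqrt N/\varepsilon)$ of the $N$ nodes, whatever weights are assigned afterwards.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the PSD order, and $\oplus$ is the block-diagonal sum. The all-ones vector and matrix are $\mathbf 1$ and $J$.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N$ nodes with symmetric weights $w_{ij}\ge0$ and $w_{ii}=0$. Its Laplacian $L=V\Lambda V^\top$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_1,\dots,v_N$. For $2\le K\le N$, put $V_K=[v_1,\dots,v_K]$. Signals in $\operatorname{span}(V_K)$ are called $K$-bandlimited.

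More generally, a filtered signal is $y=h(L)x$. Write $h_k=h(\lambda_k)$ and $H=\max_k|h_k|$. As in [1], the filter is $K$-low-pass if its sharpness ratio $\eta_K=\max_{k>K}|h_k|/\min_{k\le K}|h_k|$ is less than one.

### 2.1. Smoothness under Partial Observation

An observation design is a vector $s\in\mathbb R_+^N$, whose support $\mathcal V_o$ is the set of observed nodes. Define
$$
S_s(y)=\sum_{i<j}s_is_jw_{ij}(y_i-y_j)^2,\qquad \|y\|_s^2=\sum_i s_iy_i^2,
$$
and write $S(y)=S_{\mathbf 1}(y)=y^\top Ly$. The quantity $S_s(y)$ uses only the observed values and the edges between observed nodes. For $s=\mathbf 1_{\mathcal V_o}/p$, it is $p^{-2}$ times the energy on the induced subgraph. Up to scaling, this is the smoothness term of the partial GL-SigRep problem in [1], evaluated at that subgraph.

**Definition 1.** A design $s$ has the *$(K,\varepsilon)$-RIP* if, for all $y\in\operatorname{span}(V_K)$,
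$$
|S_s(y)-S(y)|\le\varepsilon S(y),\qquad \big|\|y\|_s^2-\|y\|^2\big|\le\varepsilon\|y\|^2. \tag{1}
$$

Let $b_{ij}=\big((v_k(i)-v_k(j))/\sqrt{\lambda_k}\big)_{k=2}^K$, and set
$$
Q_i=(V_K^\top e_ie_i^\top V_K)\oplus0,\qquad Q_{ij}=0\oplus w_{ij}b_{ij}b_{ij}^\top,
$$
$$
F(s)=\sum_i s_iQ_i+\sum_{i<j}s_is_jQ_{ij}. \tag{2}
$$
Then $F(\mathbf 1)=I_{2K-1}$, and (1) is equivalent to $\|F(s)-I\|\le\varepsilon$. The node and edge coherences are
$$
\mu=\max_i\Big(\|V_K^\top e_i\|^2+\sum_jw_{ij}\|b_{ij}\|^2\Big),\qquad \nu=\max_{i,j}w_{ij}\|b_{ij}\|^2 .
$$
When the low frequencies are spread evenly, $\mu=(3K-2)/N$ and $\nu=(K-1)/|\mathcal E|$.

For comparison, [1, Lemma 1] takes a random set of $n\gtrsim N\max_i\|V_K^\top e_i\|^2\log K$ nodes. It bounds the observed energy by $O\big(\frac nN\frac{\lambda_N}{\lambda_2}\big)S(y)$. That argument applies to bandlimited $y\perp\mathbf 1$.

## 3. Main Result

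Throughout, $0<\varepsilon<1$. We treat bandlimited signals first and general filters afterwards.

**I. Ideal Scenario.** Our first result makes no further assumption on the graph.

**Theorem 1.** *There is a design with the $(K,\varepsilon)$-RIP that has integer entries and observes at most $\lceil1600K/\varepsilon^2\rceil$ nodes. Given $L$ and $V_K$, a deterministic algorithm finds it with polynomially many arithmetic operations.*

The weight $s_i$ can be read as the number of nodes that node $i$ stands for, since (1) gives $\sum_is_i=(1\pm\varepsilon)N$.

*Proof Insight:* Start from $s=\mathbf 1$, and repeatedly either delete one node or double its weight. Since $F$ is affine in each single coordinate, the two moves have opposite effects, and their first-order costs cancel. With $n$ nodes left, some node has second-order cost $O(K/(\varepsilon n^2))$. A reward for deletions pays this cost until $n$ is of order $K/\varepsilon^2$. The proof is in Appendix A.

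A fully agnostic learner weights all observed nodes equally. In that case the number of observed edges becomes a second constraint.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $p=2^{-T}$ for an integer $T\ge0$, and*
$$
p\ \ge\ C\max\Big\{\frac{\mu}{\varepsilon^2},\ \frac{\sqrt\nu}{\varepsilon}\Big\}, \tag{3}
$$
*then there is a set $\mathcal V_o$ such that $\mathbf 1_{\mathcal V_o}/p$ has the $(K,\varepsilon)$-RIP. In particular, $|\mathcal V_o|=(1\pm\varepsilon)pN$.*

In the evenly spread case, (3) says that both $pN$ and $p^2|\mathcal E|$ are at least of order $K/\varepsilon^2$. Thus the subgraph needs only enough nodes and enough edges.

*Proof Insight:* We halve the node set $T$ times. The effect of keeping a node depends on the earlier choices, but the interlacing method of [10] tolerates this dependence. The main difficulty is that halving can concentrate energy on a few nodes. We control this with a second matrix polynomial, balanced together with $F$. The proof is in Appendix B.

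The next result shows that neither theorem can be improved in general.

**Theorem 3.** *Let $K\ge16$ and $K^{-1/2}\le\varepsilon\le1/2$. For $q=1$ and for all sufficiently large $q$, there is a connected, unweighted, $2(K-2)$-regular graph $\mathcal G_q$ on $N=q\binom K2$ nodes with $\lambda_K<\lambda_{K+1}$ and the following properties.*

1. *Every design with the $(K,\varepsilon)$-RIP observes at least $K/(150\varepsilon^2)$ nodes, and these induce at least $K/(150\varepsilon^2)$ edges. For large $q$, the energy inequality in (1) alone implies both bounds.*
2. *If $\mathbf 1_{\mathcal V_o}/p$ has the $(K,\varepsilon)$-RIP, then $p\ge\max\{\mu/(675\varepsilon^2),\ \sqrt\nu/(15\varepsilon)\}$.*

The proof is in Appendix C.

**II. Non-ideal Scenario.** The proof of Theorem 1 depends on the trace of $F(\mathbf 1)$ and not on its dimension. The bandwidth can therefore be replaced by the effective dimension
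$$
d_\gamma=\sum_{k=1}^N\frac{\lambda_kh_k^2}{\lambda_kh_k^2+\gamma}.
$$

**Corollary 1.** *For every filter $h$ and every $\gamma>0$, there is a design observing at most $\lceil800(d_\gamma+1)/\varepsilon^2\rceil$ nodes such that, for all $x\in\mathbb R^N$ and $y=h(L)x$,*
$$
|S_s(y)-S(y)|\le\varepsilon\big(S(y)+\gamma\|x\|^2\big).
$$
*For a $K$-low-pass filter with $\eta_K>0$, the choice $\gamma=\eta_K^2H^2\operatorname{Tr}(L)/K$ requires at most $\lceil1600K/\varepsilon^2\rceil$ nodes.*

One design can also serve many candidate graphs. For signals $y_1,\dots,y_M$ and $\lambda\ge0$, the GL-SigRep objective is
$$
J_f(\hat L)=\sum_my_m^\top\hat Ly_m+\tfrac\lambda2\|\hat L\|_F^2 .
$$
Let $J_s(\hat L)$ be obtained by replacing each $y_m^\top\hat Ly_m$ with $S_s(y_m)$, computed from the weights of $\hat L$. It involves no hidden signal value.

**Corollary 2.** *Fix $r$ Laplacians on $\mathcal V$ and a $K$-dimensional subspace $\mathcal U\subseteq\mathbb R^N$. There is a design observing at most $\lceil800(Kr+1)/\varepsilon^2\rceil$ nodes with the following property. For all signals in $\mathcal U$ and every set $\mathcal C$ of nonnegative combinations of these Laplacians, any minimizer $\hat L$ of $J_s$ over $\mathcal C$ satisfies*
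$$
J_f(\hat L)\le\frac{1+\varepsilon}{1-\varepsilon}\,\inf_{\mathcal C}J_f .
$$

Both corollaries are proved in Appendix A.

## 4. Examples

We illustrate the results on two families where the coherences are known exactly.

**Cycles.** Take the $N$-cycle and an odd $K<N$. The factor $\lambda_N/\lambda_2$ in [1] is of order $N^2$. By rotation invariance, $\mu=(3K-2)/N$ and $\nu=(K-1)/N$. Theorem 2 gives the two-sided RIP with $O(K/\varepsilon^2+\sqrt{NK}/\varepsilon)$ equally weighted nodes. Theorem 1 removes the dependence on $N$.

**The Two Thresholds.** On $\mathcal G_q$, the right side of (3) corresponds to $\Theta(K/\varepsilon^2+\sqrt N/\varepsilon)$ nodes. The node term dominates for $q=1$, and the edge term dominates for large $q$. By Theorem 3, neither term can be dropped.

**Comparison with Random Sampling.** A uniformly random set of $n$ nodes of $\mathcal G_q$ spans at most $(K-2)n^2/N$ edges on average. Suppose that, with probability at least $1/2$, it admits some weights with the RIP. Theorem 3 and Markov's inequality then give $n\ge\sqrt{N/300}/\varepsilon$. So the $O(K\log K)$ random nodes that suffice for the upper bound in [1] cannot give a two-sided bound when $N$ is large.

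## 5. Conclusion

In the worst case over graphs, preserving the smoothness of all $K$-bandlimited signals on a node-weighted induced subgraph takes $\Theta(K/\varepsilon^2)$ nodes, for $\varepsilon\ge K^{-1/2}$. Equal weights add one further constraint, governed by the edge coherence. Our designs use the graph, or a dictionary of candidates together with the signal subspace. We make no claim about topology recovery by unconstrained GL-SigRep. Theorem 2 is an existence result, and an efficient algorithm for it is left open.

## Appendix A: Proof of Theorem 1 and the Corollaries

The potential below is a variant of the barrier in [6], with the barrier position optimized as in [17, 9]. Deleting or doubling terms comes from the discrepancy approach [8, 9]. For linear sums, a bound in terms of the trace appears in [18].

**Lemma 1.** *Let $F$ have the form (2) with arbitrary PSD coefficients. Suppose that $F(\mathbf 1)\preceq I$ and $\operatorname{Tr}F(\mathbf 1)\le k$, where $k>0$. Then one can find a nonnegative integer vector $s$ with at most $n_0=\lceil800(k+1)/\varepsilon^2\rceil$ nonzero entries and $\|F(s)-F(\mathbf 1)\|\le\varepsilon$.*

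*Proof.* Assume $N>n_0$, since otherwise $s=\mathbf 1$ works. Replace $F$ by $F\oplus(\operatorname{Tr}F/k)$, which still has PSD coefficients and satisfies $F(\mathbf 1)\preceq I$. Put $\kappa=k+1$ and $\Delta=F(s)-F(\mathbf 1)$. The added block ensures that
$$
\|\Delta\|\le1\quad\Longrightarrow\quad F(s)\preceq2I\ \text{ and }\ \operatorname{Tr}F(s)\le2\kappa. \tag{4}
$$

*The potential.* For $u>\|\Delta\|$, let $R_\pm=(uI\mp\Delta)^{-1}$. With $c=\varepsilon^2/(16\kappa)$, define
$$
\Psi(\Delta)=\min_{u>\|\Delta\|}\Big\{u+\frac{c\kappa}u+c\operatorname{Tr}\Big(\frac{R_++R_-}2-\frac Iu\Big)\Big\}.
$$
An eigenvalue $t$ of $\Delta$ contributes $\sum_{m\ge1}t^{2m}u^{-2m-1}\ge0$ to the trace. So the expression is convex in $u$ and diverges at both ends of its domain. Moreover, $\Psi(\Delta)\ge\|\Delta\|$ and $\Psi(0)=\varepsilon/2$.

Let $n$ be the number of nonzero entries of $s$, and put
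$$
\Gamma(s)=\Psi(\Delta)-\frac{400\kappa}{\varepsilon n}.
$$
Start from $s=\mathbf 1$. While $n>n_0$, set one nonzero entry to zero or double it, choosing among these $2n$ moves the one with the smallest $\Gamma$. Initially $\Gamma\le\varepsilon/2$. As long as $\Gamma\le\varepsilon/2$ and $n\ge n_0$, we have $\|\Delta\|\le\varepsilon$, so (4) applies. We show that each step decreases $\Gamma$.

*Choosing a node.* Fix the minimizing $u$, and let $P=(R_+^2+R_-^2)/2$. By convexity, $P\succeq u^{-2}I$. Stationarity in $u$ gives
$$
\kappa u^{-2}+\operatorname{Tr}(P-u^{-2}I)=1/c .
$$
By (4),
$$
\operatorname{Tr}(PF(s))=u^{-2}\operatorname{Tr}F(s)+\operatorname{Tr}\big((P-u^{-2}I)F(s)\big)\le2/c .
$$
Let $D_i=s_iQ_i+\sum_js_is_jQ_{ij}$, so that $\sum_iD_i\preceq2F(s)$. Put $\alpha_i=c\operatorname{Tr}(PD_i)$ and $\beta_i=\operatorname{Tr}(D_i)/\kappa$. Then $\sum_i\alpha_i\le4$ and $\sum_i\beta_i\le4$. Hence some $i$ with $s_i>0$ has $\alpha_i+\beta_i\le8/n$. For this $i$, Cauchy–Schwarz gives
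$$
\operatorname{Tr}(R_\pm D_i)\le\sqrt{\operatorname{Tr}(R_\pm^2D_i)\operatorname{Tr}D_i}\le\sqrt{2\alpha_i\beta_i\kappa/c}\le\theta:=\frac{23\kappa}{\varepsilon n}<0.03 .
$$

*The cost of a move.* Replacing $s_i$ by $(1+\sigma)s_i$, with $\sigma=\pm1$, changes $\Delta$ by exactly $\sigma D_i$. For $R\in\{R_+,R_-\}$, put $X=R^{1/2}D_iR^{1/2}$. Then $0\preceq X\preceq\theta I$, so the same $u$ is admissible after either move. For uniform $\sigma$,
$$
\mathbb E\operatorname{Tr}(R^{-1}-\sigma D_i)^{-1}=\operatorname{Tr}\big(R(I-X^2)^{-1}\big)\le\operatorname{Tr}R+\frac{\theta}{1-\theta^2}\operatorname{Tr}(R^2D_i).
$$
Thus $\Psi$ increases on average by at most
$$
\frac{\theta\,\alpha_i}{1-\theta^2}\le\frac{192\kappa}{\varepsilon n^2}.
$$
The node is deleted with probability $1/2$. So the second term of $\Gamma$ decreases on average by
$$
\frac{200\kappa}\varepsilon\Big(\frac1{n-1}-\frac1n\Big)\ge\frac{200\kappa}{\varepsilon n^2}.
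$$
One of the two moves therefore decreases $\Gamma$ by at least $8\kappa/(\varepsilon N^2)$.

*Termination.* If $\Psi$ is evaluated to accuracy $2\kappa/(\varepsilon N^2)$, the chosen move still decreases $\Gamma$ by at least $4\kappa/(\varepsilon N^2)$. Each evaluation is a one-dimensional convex minimization, which bisection solves. Since $\Gamma$ stays in $[-\varepsilon/2,\varepsilon/2]$, the algorithm stops within $N^2$ steps. At that point $n=n_0$ and $\|\Delta\|\le\varepsilon$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to (2) with $k=2K-1$. ∎

*Proof of Corollary 1.* Substitute $x=V\operatorname{Diag}\big((\lambda_kh_k^2+\gamma)^{-1/2}\big)z$, so that $\|z\|^2=S(y)+\gamma\|x\|^2$. Then $S_s(y)=z^\top F(s)z$ for some $F$ of the form (2) with PSD coefficients, and
$$
F(\mathbf 1)=\operatorname{Diag}\Big(\frac{\lambda_kh_k^2}{\lambda_kh_k^2+\gamma}\Big)\preceq I .
$$
Its trace is $d_\gamma$. If $d_\gamma=0$, both energies vanish and $s=0$ works. Otherwise apply Lemma 1. In the low-pass case, $|h_k|\le\eta_KH$ for $k>K$. Hence $d_\gamma\le K-1+\eta_K^2H^2\operatorname{Tr}(L)/\gamma=2K-1$. ∎

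*Proof of Corollary 2.* For each of the $r$ Laplacians, choose a basis of $\mathcal U$ modulo its zero-energy signals that is orthonormal for its energy. Zero-energy signals are constant across each edge of that graph, so they do not affect $S_s$ either. Write $S_s$ in these bases and take the direct sum of the $r$ matrices. This gives $F$ with $F(\mathbf 1)=I$ of size at most $Kr$. By Lemma 1 and linearity in $\hat L$, we have $(1-\varepsilon)J_f\le J_s\le(1+\varepsilon)J_f$ on $\mathcal C$, which gives the claim. ∎

## Appendix B: Proof of Theorem 2

For PSD matrices $X_1,\dots,X_m$, let $\rho[X_1,\dots,X_m]$ be the largest root of the mixed characteristic polynomial
$$
\prod_j(1-\partial_{z_j})\det\Big(xI+\sum_jz_jX_j\Big)\Big|_{z=0}.
$$
We use three known facts, stated in this form in [12, Lemmas 2.5 and 2.7, Theorem 2.8]. They come from [10] and its higher-rank extension by Cohen, Brändén [11] and Bownik.

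- **(P1)** If the $X_j$ are independent, finitely valued random PSD matrices, then $\rho[X_1,\dots,X_m]\le\rho[\mathbb EX_1,\dots,\mathbb EX_m]$ with positive probability.
- **(P2)** $\|\sum_jX_j\|\le\rho[X_1,\dots,X_m]$.
- **(P3)** If $\sum_jX_j\preceq I$ and $\operatorname{Tr}X_j\le\delta$ for all $j$, then $\rho[X_1,\dots,X_m]\le(1+\sqrt\delta)^2$.

**Lemma 2.** *Let $\alpha,\delta>0$, and let $B_1,\dots,B_m$ be PSD with $\sum_jB_j\preceq\alpha I$ and $\operatorname{Tr}B_j\le\delta$. Let $M_j$ be a symmetric matrix that depends on the signs $\sigma_1,\dots,\sigma_{j-1}$ and always satisfies $-B_j\preceq M_j\preceq B_j$. Then some choice of signs gives*
$$
\Big\|\sum_j\sigma_jM_j\Big\|\le3\sqrt{\alpha\delta}+2\delta .
$$

*Proof.* By scaling, assume $\alpha=1$. Put $\bar B_j=B_j\oplus B_j$ and
$$
X_j=(B_j+\sigma_jM_j)\oplus(B_j-\sigma_jM_j)\succeq0 .
$$
Whatever the earlier signs are, the mean of $X_j$ over $\sigma_j$ is $\bar B_j$. Split $I-\sum_j\bar B_j$ into a list $Z$ of PSD matrices, each of trace at most $2\delta$. By (P3), $\rho[\bar B_1,\dots,\bar B_m,Z]\le(1+\sqrt{2\delta})^2$.

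For $j=1,\dots,m$ in turn, apply (P1) with only the $j$th argument random. This selects $\sigma_j$ so that replacing $\bar B_j$ by $X_j$ does not increase $\rho$. At the end, with $M=\sum_j\sigma_jM_j$, (P2) gives
$$
\|(I+M)\oplus(I-M)\|\le(1+\sqrt{2\delta})^2 .
$$
Hence $\|M\|\le2\sqrt{2\delta}+2\delta$. ∎

A *system* is a family of PSD matrices $Q_i$ and $Q_{ij}=Q_{ji}$, indexed by the nodes and pairs of a finite set $U$. We associate with it
$$
F=\sum_iQ_i+\sum_{i<j}Q_{ij},\qquad D_i=Q_i+\sum_jQ_{ij},
$$
$$
\ell_i=\operatorname{Tr}D_i,\qquad a_{ij}=\operatorname{Tr}Q_{ij},\qquad W=\sum_i\ell_i^2D_i .
$$
Note that $\sum_iD_i\preceq2F$. For $\xi\in\{0,2\}^U$, the *halved system* lives on $\{i:\xi_i=2\}$ and has coefficients $2Q_i$ and $4Q_{ij}$. Denote its matrices by $F(\xi)$ and $W(\xi)$.

**Lemma 3.** *Suppose that $F\preceq2I$, $a_{ij}\le\nu$, $\ell_i\le\tau$ and $W\preceq\omega^2I$, where $0<\omega\le\tau\le\sqrt\omega$. Then, for an absolute constant $C_0$, some $\xi$ satisfies*
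$$
\|F(\xi)-F\|\le C_0\sqrt\omega,\qquad \|W(\xi)\|\le(2\omega+8\nu)^2+C_0\tau^2\sqrt\omega .
$$

*Proof.* Put $D_i(\xi)=Q_i+\sum_j\xi_jQ_{ij}\preceq2D_i$ and $\ell_i(\xi)=\operatorname{Tr}D_i(\xi)\le2\ell_i$. Neither depends on $\xi_i$, and
$$
W(\xi)=\sum_i\xi_i^3\,\ell_i(\xi)^2D_i(\xi).
$$

*Means.* For uniform $\xi$, we have $\mathbb EF(\xi)=F$ and $\mathbb E\xi_i^3=4$. The variance of $\ell_i(\xi)$ is $\sum_ja_{ij}^2\le\nu\ell_i$. So both $\mathbb E\ell_i(\xi)^2$ and $\mathbb E[\xi_j\ell_i(\xi)^2]=\mathbb E[\ell_i(\xi)^2\mid\xi_j=2]$ are at most
$$
(\ell_i+\nu)^2+\nu\ell_i\le(\ell_i+2\nu)^2 .
$$
Hence $\mathbb EW(\xi)\preceq4\sum_i(\ell_i+2\nu)^2D_i$. Test this against a unit vector, and use Minkowski's inequality with $\sum_iD_i\preceq4I$. We obtain
$$
\|\mathbb EW(\xi)\|\le(2\omega+8\nu)^2. \tag{5}
$$

*Increments.* Raising $\xi_j$ from $0$ to $2$ adds a PSD matrix to each of $F(\xi)$ and $W(\xi)$. For $F(\xi)$, this matrix is $2D_j(\xi)\preceq4D_j$. In $W(\xi)$, the term $i=j$ grows by at most $64\ell_j^2D_j$. For $i\ne j$, the number $\ell_i(\xi)^2$ grows by at most $8a_{ij}\ell_i$, and $D_i(\xi)$ grows by $2Q_{ij}$. So the $i$th term grows by at most $8(16a_{ij}\ell_iD_i+8\ell_i^2Q_{ij})$. Altogether, the increment of $W(\xi)$ is at most $128Y_j$, where
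$$
Y_j=\ell_j^2D_j+\sum_{i\ne j}\big(a_{ij}\ell_iD_i+\ell_i^2Q_{ij}\big).
$$
Since $\sum_ia_{ij}\le\ell_j$ and $\sum_jQ_{ij}\preceq D_i$, we have $\operatorname{Tr}Y_j\le3\tau^2\ell_j$ and $\sum_jY_j\preceq3W$.

Define
$$
G(\xi)=\tfrac1{64}\big(F(\xi)\oplus\tau^{-2}W(\xi)\big),\qquad B_j=D_j\oplus\tau^{-2}Y_j .
$$
The increment of $G$ in coordinate $j$ lies between $0$ and $2B_j$. Also,
$$
\operatorname{Tr}B_j\le4\ell_j,\qquad\sum_jB_j\preceq4I,\qquad\sum_j\ell_j^2B_j\preceq3\omega^2I. \tag{6}
$$

*Choosing $\xi$.* Partition $U$ into $U_0=\{j:\ell_j\le\omega\}$ and $U_k=\{j:2^{k-1}\omega<\ell_j\le2^k\omega\}$ for $k\ge1$. Order the nodes class by class, and put $\sigma_j=\xi_j-1$. The Doob decomposition reads
$$
G(\xi)-\mathbb EG=\sum_j\sigma_jM_j .
$$
Here $M_j$ is half the conditional mean of the $j$th increment given the earlier signs, so $0\preceq M_j\preceq B_j$.

By (6), Lemma 2 applies on $U_k$ with $\alpha=12\cdot4^{-k}$ and $\delta=4\cdot2^k\omega$. Apply it to each class in turn, keeping the earlier signs fixed. Nonempty classes have $2^k\omega\le2\tau$. The resulting $\xi$ therefore satisfies
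$$
\|G(\xi)-\mathbb EG\|\le\sum_{k\ge0}3\sqrt{48\cdot2^{-k}\omega}+32\tau\le104\sqrt\omega .
$$
Together with (5), this proves the lemma with $C_0=64\cdot104$. ∎

*Proof of Theorem 2.* Repeated halving follows the scheme of [19], to which we add a pruning step. Let $g=2+6(C_0+4)$. Let $\zeta=\varepsilon/C_1$, where $C_1\ge g^2$ is an absolute constant fixed below. With $C=C_1^2$, condition (3) gives $\mu\le\zeta^2p$ and $\nu\le\zeta^2p^2$.

For $t=T,\dots,0$, define
$$
\nu_t=\zeta^24^{-t},\qquad\tau_t=\zeta^{3/2}2^{-7t/8},\qquad\omega_t=g_t\zeta^22^{-t},
$$
where $g_T=2$ and $g_{t-1}=g_t+(C_0+4)2^{-t/4}$. Then $2\le g_t\le g$. Since $\zeta\le g^{-2}$, we also have $\omega_t\le\tau_t\le\sqrt{\omega_t}$.

We maintain the following conditions when $t$ halvings remain:
$$
F\preceq2I,\qquad a_{ij}\le\nu_t,\qquad\ell_i\le\tau_t,\qquad W\preceq\omega_t^2I .
$$
They hold at $t=T$ for the system in (2), because $\ell_i\le\mu\le\zeta^22^{-T}$ and $W\preceq2\mu^2I$.

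At stage $t\ge1$, apply Lemma 3. The halved system has $a_{ij}\le4\nu_t=\nu_{t-1}$. Since $\tau_t^2/\sqrt{\omega_t}\le\zeta^22^{-5t/4}$, it also has
$$
\|W\|^{1/2}\le2\omega_t+8\nu_t+C_0\tau_t^2/\sqrt{\omega_t}\le\omega_{t-1}.
$$
Now remove all nodes of the halved system with $\ell_i>\tau_{t-1}$. This can only decrease the remaining $D_i$, $\ell_i$ and $W$. It decreases $F$ by a PSD matrix that is at most
$$
\sum_{i\text{ removed}}D_i\preceq\frac{\omega_{t-1}^2}{\tau_{t-1}^2}\,I\preceq g^2\zeta\,2^{-(t-1)/4}I .
$$
Over all stages, $F$ therefore moves in norm by at most
$$
\zeta\sum_{t\ge1}\Big(C_0\sqrt g\,2^{-t/2}+g^22^{-(t-1)/4}\Big).
$$
Take $C_1$ to be the value of this series. The total movement is then at most $\varepsilon$, which also maintains $F\preceq2I$.

The final system has coefficients $Q_i/p$ and $Q_{ij}/p^2$ on a set $\mathcal V_o$. Hence $\|F(\mathbf 1_{\mathcal V_o}/p)-I\|\le\varepsilon$. Taking $y=\mathbf 1$ in (1) gives the size of $\mathcal V_o$. ∎

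## Appendix C: Proof of Theorem 3

That sparsifiers of a complete graph need order $K/\varepsilon^2$ edges goes back to [6]. We use the following elementary form of this bound. Put $t_0=K/(150\varepsilon^2)$, so that $t_0\le K^2/150$.

**Lemma 4.** *Let $c_{ab}\ge0$, for $1\le a<b\le K$, satisfy $\sum c_{ab}\ge K(K-1)/4$. Suppose that a symmetric $K\times K$ matrix of norm at most $2\varepsilon K$ has off-diagonal entries $\pm(c_{ab}-1)$. Then at least $t_0$ of the $c_{ab}$ are nonzero.*

*Proof.* Let $t$ be the number of nonzero $c_{ab}$. If $t>K(K-1)/8$, we are done. Otherwise $\sum_{c_{ab}>0}(c_{ab}-1)\ge K(K-1)/8$. Bounding the Frobenius norm by the spectral norm gives $\sum_{a<b}(c_{ab}-1)^2\le2\varepsilon^2K^3$. By Cauchy–Schwarz and $K\ge16$,
$$
t\ge\frac{(K-1)^2}{128\varepsilon^2K}\ge t_0 .\qquad∎
$$

*Proof of Theorem 3.*

*The graphs.* The nodes of $\mathcal G_1$ are the two-element subsets of $\{1,\dots,K\}$, and two of them are adjacent when they intersect. This triangular graph has degree $d=2(K-2)$. Its Laplacian eigenvalues are $0$, $K$ and $2K-2$. The eigenspaces of $0$ and $K$ together consist of the signals
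$$
y_{\{a,b\}}=u_a+u_b,\qquad u\in\mathbb R^K. \tag{7}
$$

For large $q$, take a random $q$-fold lift of $\mathcal G_1$. That is, replace each node by $q$ copies and each edge by an independent uniform perfect matching. With probability tending to one, the lift has two properties.

- Its new adjacency eigenvalues have absolute value below $2\sqrt{d-1}+1$ [20, Theorem 1.5]. The new Laplacian eigenvalues then exceed $d-2\sqrt{d-1}-1$, which is larger than $K$ for $K\ge16$.
- No set of at most $K^2$ nodes spans more edges than it has nodes. Indeed, a fixed graph with more edges than nodes has $O(1/q)$ copies in expectation.

Fix such a lift $\mathcal G_q$. It is connected, has $\lambda_K<\lambda_{K+1}$, and its $K$-bandlimited signals are the lifts of (7). Permuting the coordinates of $u$ preserves norm and energy. Hence all nodes have the same value of $\|V_K^\top e_i\|^2$, and all edges have the same value of $\|b_{ij}\|^2$. It follows that $\mu=(3K-2)/N$ and $\nu=(K-1)/|\mathcal E|$.

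*Edges.* An edge above $\{a,b\}\sim\{a,c\}$ has squared difference $(u_b-u_c)^2$. Thus
$$
S_s(y)=q(K-2)\sum_{b<c}c_{bc}(u_b-u_c)^2,
$$
where the number of nonzero $c_{bc}$ is at most the number of induced edges. For $s=\mathbf 1$, all $c_{bc}$ equal one, and the sum is the quadratic form of $KI-J$.

By the energy inequality in (1), the matrix of the sum differs from $KI-J$ by at most $\varepsilon K$ in norm. Taking traces gives $\sum c_{bc}\ge(1-\varepsilon)\binom K2$. By Lemma 4, there are at least $t_0$ induced edges. For large $q$, the second property of the lift then forces at least $t_0$ observed nodes.

*Nodes.* Similarly,
$$
\|y\|_s^2=q\sum_{a<b}c'_{ab}(u_a+u_b)^2,
$$
where the number of nonzero $c'_{ab}$ is at most $|\mathcal V_o|$. For $s=\mathbf 1$, the sum is the quadratic form of $(K-2)I+J$, whose norm is below $2K$. By the norm inequality in (1), the two matrices differ by at most $2\varepsilon K$ in norm. Taking $u=\mathbf 1$ gives $\sum c'_{ab}\ge(1-\varepsilon)\binom K2$. By Lemma 4, $|\mathcal V_o|\ge t_0$ for every $q$. This proves part 1.

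*Equal weights.* Let $s=\mathbf 1_{\mathcal V_o}/p$ have the RIP. Taking traces of the two blocks of $F(s)$ shows that $|\mathcal V_o|\le\frac32pN$, and that $\mathcal V_o$ induces at most $\frac32p^2|\mathcal E|$ edges. Both counts are at least $t_0$ by part 1. Therefore
$$
p\ge\frac{K}{225\varepsilon^2N}\ge\frac{\mu}{675\varepsilon^2},\qquad p^2\ge\frac{K}{225\varepsilon^2|\mathcal E|}\ge\frac{\nu}{225\varepsilon^2}.
$$
This proves part 2. ∎
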